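# A Sharp Square-Root Law for Over-squashing in Spatiotemporal Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Over-squashing in spatiotemporal graph neural networks is measured by the sensitivity of an embedding to the input at another node and an earlier time. Marisca, Bamberger, Alippi and Bronstein bounded this sensitivity by a spatial factor times the number $N$ of temporal paths between the two time steps. We strengthen their theorem in two steps. Under the same hypotheses, we replace its temporal factor by a computable quantity that is never larger and is optimal up to duplication of channels. We then show that, for Gaussian filters of polynomial width, $N$ can be replaced by a constant multiple of $(1+k_*)^{1/4}\sqrt N$, where $k_*$ is the distance from the lag to the nearer end of the receptive field. With high probability this holds for all graphs, inputs and spatial layers at once, and it is attained up to a constant on every graph. The gain can be exponential in the depth. Finally, although time-then-space and time-and-space models share the earlier bound, with the same $n$ random temporal layers their attainable sensitivities can differ by a factor of order at least $2^n/\sqrt n$.

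## 1 Introduction

Message-passing networks often transmit little information between distant nodes. This is known as over-squashing [1], and it is usually quantified by bounding a Jacobian in terms of walks in the graph [2, 3, 4]. Spatiotemporal graph neural networks (STGNNs) must also carry information through time. A *time-then-space* (TTS) model applies all its temporal layers first, while a *time-and-space* (T&S) model alternates temporal and spatial layers.

Marisca et al. [5] extended the Jacobian analysis to message-passing temporal convolutional networks (MPTCNs). Their main theorem bounds the sensitivity by a product of weight norms, a weighted count of spatial walks, and a count of temporal paths. The last count suggests a bias towards old inputs. The independence of the bound from the order of the layers suggests that TTS and T&S models are equally affected. They leave open tighter estimates, as well as joint space–time filters and recurrent layers.

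Their bound is attained when all filter taps equal the same multiple of the identity. An improvement must therefore use more about the filters than their largest norm. The relevant structure is an asymmetry between the two axes. Spatial weights are shared across edges, so spatial walks can add coherently, whereas different temporal paths use different matrices. The difficulty is to determine how much coherence can be restored by nonlinearities, inputs and spatial layers that are adapted to the filters. Our contributions are the following.

1. For arbitrary weights, we prove a bound that implies the main theorem of [5], is computed by a semidefinite program, and is optimal up to duplication of channels. The method also covers joint filters and recurrent layers. (Section 3)
2. For Gaussian filters and a fixed input, we prove a square-root bound at every width, with arbitrary Lipschitz activations. (Section 4)
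3. Our main result determines, up to a constant, the worst-case sensitivity of networks with wide Gaussian filters. It yields an exponential separation between TTS and T&S models with the same filters. (Section 5)

## 2 Background

**Problem setting.** Each node $v$ carries a sequence $h^v=(h^v_0,\dots,h^v_{T-1})$, where $h_a^v\in\mathbb R^d$ is its feature at time $t-a$. Entries with $a\ge T$ are zero. The graph shift operator $\tilde A=(\tilde a_{uv})$ has nonnegative entries. For a signed operator, all upper bounds hold with $|\tilde a_{uv}|$. Norms are Euclidean or spectral unless indicated. The letters $c,C$ without subscripts denote positive constants that depend only on the kernel size $P\ge2$, and $\asymp$ denotes equality up to such constants.

**Spatiotemporal message passing.** As in [5], temporal and spatial layers are the maps

$$h^v_a\mapsto\sigma\Big(\sum_{p=0}^{P-1}W_p^{(l)}h^v_{a+p}\Big),\qquad h_a^v\mapsto\xi\Big(\Theta_Uh_a^v+\Theta_M\sum_u\tilde a_{uv}\,\phi(h_a^v,h_a^u)\Big).$$

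Biases may be added in all upper bounds. The activations act entrywise, with $|\sigma'|\le c_\sigma$ and $|\xi'|\le c_\xi$. Each spatial layer has its own parameters and is assumed *admissible*: $\|\Theta_U\|\le\theta_{\mathsf u}$, $\|\Theta_M\|\le\theta_{\mathsf m}$, and $\phi$ is $C^1$ with partial Jacobians of norm at most $c_1$ and $c_2$.

An MPTCN consists of $L$ blocks, each with $L_T$ temporal layers followed by $L_S$ spatial layers. Its budgets are $n=LL_T$ and $m=LL_S$, and it is TTS if $L=1$. Put

$$\mathsf w=\max_{l,p}\|W^{(l)}_p\|,\qquad S=\tfrac{\theta_{\mathsf u}}{\theta_{\mathsf m}}I+c_1\operatorname{diag}(\tilde A^\top\mathbf 1)+c_2\tilde A,\qquad \Phi_{uv}=c_\sigma^n(c_\xi\theta_{\mathsf m})^m(S^m)_{uv}.$$

**Over-squashing in STGNNs.** Let $J=J^{uv}_{ij}$ be the Jacobian of the output at node $v$ and time $t-j$ with respect to the input at node $u$ and time $t-i$. Its lag is $k=i-j$. Since $J=0$ otherwise, we always assume $0\le k\le n(P-1)$. Let $R_{ij}=1$ if $0\le i-j<P$, and $R_{ij}=0$ otherwise. The number of temporal paths is

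$$N_n(k)=(R^n)_{ij}=\#\{(p_1,\dots,p_n)\in\{0,\dots,P-1\}^n:\ p_1+\dots+p_n=k\}.$$

**Theorem 2.1** (Marisca et al. [5, Theorem 5.1]). *Every MPTCN satisfies $\|J\|\le\Phi_{uv}\,\mathsf w^n\,N_n(k)$.*

For lower bounds, we call the activations *centered* if they are $C^1$, vanish at $0$, and satisfy $\sigma'(0)=c_\sigma>0$ and $\xi'(0)=c_\xi>0$. Examples are the identity, tanh and ELU. The *linear spatial layer with matrix $O$*, where $\|O\|\le1$, has $\Theta_U=\theta_{\mathsf u}O$, $\Theta_M=\theta_{\mathsf m}O$ and $\phi(h,h')=c_1h+c_2h'$.

## 3 Information propagation with arbitrary filters

We treat the whole sequence at a node as one vector and measure it in a norm that weights each time step. Let $M_l$ be the convolution matrix of temporal layer $l$, so that $(M_lx)_a=\sum_pW_p^{(l)}x_{a+p}$. For $\lambda^{(l)}\in\mathbb R_{\ge0}^T$, write $\Lambda_l=\operatorname{diag}(\lambda^{(l)})\otimes I_d$. Define $\Gamma_{ij}\ge0$ by the semidefinite program

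$$\Gamma_{ij}^2=\inf\big\{\lambda_i^{(0)}:\ \lambda_j^{(n)}\ge1,\ \ M_l^\top\Lambda_lM_l\preceq\Lambda_{l-1}\ \text{ for }1\le l\le n\big\}.\tag{1}$$

It has $(n+1)T$ variables and does not involve the graph. For closed forms, set

$$W^{(l)}(z)=\sum_pz^pW^{(l)}_p,\qquad\beta_l(r)=\max_{|z|=r}\|W^{(l)}(z)\|,\qquad\rho_l=\big\|[W^{(l)}_0\ \cdots\ W^{(l)}_{P-1}]\big\|.$$

**Theorem 3.1.**

*(a) Every MPTCN satisfies $\|J\|\le\Phi_{uv}\Gamma_{ij}$ at every input.*

*(b) We have*

$$\Gamma_{ij}\le\min\Big\{\mathsf w^nN_n(k),\quad\sqrt{N_n(k)}\prod_l\rho_l,\quad\inf_{r>0}r^{-k}\prod_l\beta_l(r)\Big\}.$$

*(c) Suppose that the activations are centered, $\theta_{\mathsf u}=0$, $c_1+c_2>0$, every node has an incoming edge, and every $W_0^{(l)}$ is nonzero. Replace each tap by $I_{Td}\otimes W_p^{(l)}$, which changes neither $\mathsf w$ nor $\Gamma_{ij}$. For $L_T=L_S=1$, the supremum of $\|J\|$ over inputs and admissible spatial layers then equals $\Phi_{uv}\Gamma_{ij}$.*

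The proof is in Appendix A.1. Parts (a) and (b) contain Theorem 2.1. By (c), no smaller temporal factor is valid if it is to be unchanged by running copies of the filters in parallel. The norm $\rho_l$ is the one controlled by spectral normalization [6], so (b) already gives a square-root bound for normalized filters.

**Joint filters and recurrence.** The same argument applies when time and space are not factorized. Consider a layer $h\mapsto y$ with lag-dependent graph operators $A_p$ and a recurrent matrix $U$:

$$y^v_a=\sigma\Big(Uy^v_{a+1}+\sum_u\sum_p(A_p)_{uv}W_ph^u_{a+p}\Big).$$

**Proposition 3.2.** *Consider $n$ such layers, and let $r>0$ satisfy $c_\sigma r\|U^{(l)}\|<1$ for all $l$. Then*

$$\|J\|\le r^{-k}(\mathcal B_1\cdots\mathcal B_n)_{uv},\qquad(\mathcal B_l)_{uv}=\frac{c_\sigma\max_{|z|=r}\big\|\sum_pz^p(A^{(l)}_p)_{uv}W_p^{(l)}\big\|}{1-c_\sigma r\|U^{(l)}\|}.$$

This is also proved in Appendix A.1.

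## 4 Over-squashing at a fixed input

We call the filters *Gaussian* if the entries of all $W_p^{(l)}$ are independent $\mathcal N(0,s^2/d)$ variables. We first consider networks in which nothing is adapted to a filter before that filter is applied.

**Theorem 4.1.** *Let the filters be Gaussian, of any width. Fix the input, the biases and the spatial layers. Then*

$$\mathbb E\|J\|^2\le e^2(n+1)\,\Phi_{uv}^2\,s^{2n}N_n(k),$$

*and, with probability at least $1-e^{-2d/(n+1)}$,*

$$\|J\|\le e^2\sqrt{n+1}\;\Phi_{uv}\,s^n\sqrt{N_n(k)}.$$

*For TTS models, both bounds also hold for the supremum of $\|J\|$ over all admissible spatial layers.*

*Conversely, for every $(L,L_T,L_S)$, centered activations and linear spatial layers with $O=I$ give $\mathbb E\|J\|^2\ge\Phi_{uv}^2s^{2n}N_n(k)$ at the zero input.*

The proof is in Appendix A.2. When the spatial layers are independent of the filters, the largest mean-square sensitivities of TTS and T&S models therefore agree up to a factor $e^2(n+1)$. This gives a two-sided version of the equivalence proposed in [5].

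## 5 Worst-case over-squashing in MPTCNs

We now allow the input, the graph and all spatial layers to be chosen after the filters are drawn. This covers arbitrary training of the spatial layers. Let $k_*=\min\{k,\ n(P-1)-k\}$.

**Theorem 5.1.** *Let $0<\delta<1/2$, and let the filters be Gaussian with $d\ge Cn^2(T+\log(n/\delta))$. With probability at least $1-\delta$, we have $\mathsf w^n\asymp(2s)^n$, and the following hold for all graphs and all $u,v,i,j$.*

*(a) Every MPTCN with these filters satisfies, at every input,*

$$\|J\|\le C\,\underbrace{(c_\xi\theta_{\mathsf m})^m(c_\sigma\mathsf w)^n}_{\text{model}}\ \underbrace{(S^m)_{uv}}_{\text{space}}\ \underbrace{(1+k_*)^{1/4}\sqrt{(R^n)_{ij}}}_{\text{time}}.\tag{2}$$

*(b) Let the activations be centered. For every $L_S\ge1$ and every lag, some T&S model with these filters, $L_T=1$ and linear spatial layers satisfies the reverse of (2) at the zero input, with $c$ in place of $C$.*

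*(c) If the filters are replaced by $W_p^{(l)}+\Delta_p^{(l)}$, where $\sum_p\|\Delta_p^{(l)}\|^2\le\eta^2$ for every $l$, then (2) holds with $\mathsf w+\eta$ in place of $\mathsf w$.*

The proof is in Appendix A.3. The model and space factors in (2) are those of Theorem 2.1. Thus **for all but a $\delta$-fraction of filters, the path count can be replaced by its square root times $(1+k_*)^{1/4}$, and by nothing of smaller order**.

At the middle of the receptive field, the temporal factor falls from order $P^n/\sqrt n$ to order $P^{n/2}$. For fixed lags $k<k'$ and growing depth, the ratio of the path counts has order $n^{-(k'-k)}$, which is the sink effect of [5, Proposition 4.2]. By Theorem 5.1, the ratio of the worst-case sensitivities has order $n^{-(k'-k)/2}$. The preference for old inputs is therefore present for Gaussian filters, with half the exponent.

**Time-and-space versus time-then-space.** Theorem 5.1(b) gives a sensitivity of at least $c\,\Phi_{uv}(2s)^n\sqrt{N_n(k)}$. Comparing this with the TTS bound in Theorem 4.1 proves the following.

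**Corollary 5.2.** *In the setting of Theorem 5.1(b), fix $u,v,i,j$ with $\Phi_{uv}>0$. With probability at least $1-\delta-e^{-2d/(n+1)}$, some T&S model is at least $c\,2^n/\sqrt{n+1}$ times as sensitive at the zero input as every bias-free TTS model with the same filters, activations, graph, budgets and norm constraints.*

Spatial weights placed between two convolutions can align the output of the first with directions that the second amplifies. In a TTS model they act too late to do so. The corollary concerns a fixed bank of filters. If the filters are also free, both designs attain Theorem 2.1.

## 6 Related work

The closest result is Theorem 2.1, whose spatial factor comes from Di Giovanni et al. [4]. Kim and Jang [7] refine the analysis of that factor through the spectral gap and keep the temporal path count. Hankemeier and Schilling [8] bound the sensitivity of a temporal attention layer. Ceni et al. [9] compute exact Jacobians for linear graph recurrences. Gao and Ribeiro [10] compare the two paradigms by expressive power.

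Luo et al. [11] showed that the *variance* of a gradient in a random convolutional network is proportional to a path count. Their computation is exact for linear networks and uses an independence assumption for ReLU. It anticipates the square root in Theorem 4.1, whose converse part is the same computation. It does not control adapted inputs or spatial layers, for which Theorem 5.1 finds a different exponential rate and a fourth-root correction. The factor $\sqrt{n+1}$ in Theorem 4.1 parallels the strong Haagerup inequality of Kemp and Speicher [12].

Several of our tools are borrowed. Program (1) is a diagonal scaling bound of the kind used in robust control, where exactness against time-varying perturbations is known [13], and in Lipschitz certification [14, 15]. Exponential weights go back to Combes and Thomas [16], and Fourier bounds for convolutional layers appear in [17, 18]. Lemma A.5 is a finite-dimensional version of the decomposition of a circular element into creation and annihilation operators, which underlies Lehner's norm formula [19, 20]. Its proof combines bidiagonalization [21] with Gaussian conditioning [22].

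## 7 Conclusions

Counting temporal paths gives the correct sensitivity for perfectly aligned filters and can overestimate it exponentially for Gaussian ones. We gave a filter-dependent bound valid for all weights, and determined the worst case for wide Gaussian filters up to a constant. The order of the layers matters little for the largest mean-square sensitivity when spatial weights are independent of the filters. It matters exponentially when they are adapted to them.

**Limitations and future work.** Theorem 5.1 needs width of order $n^2T$ up to a logarithm, and its constants are not optimized. Theorems 3.1 and 4.1 have no width condition. For filters trained far from initialization, Theorem 3.1 applies but the square-root law may fail. We prove no lower bound matching Proposition 3.2, and the worst case for $1<L<n$ remains open. The paper is theoretical and makes no claim about forecasting accuracy.

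# Appendix

## A Proofs

We prove the deterministic results first, then the bound at a fixed input, and then the main theorem. We write $[z^k]$ for coefficient extraction.

One identity is used twice. With centered activations, linear spatial layers and zero input, all features vanish. The block of a spatial Jacobian from $u$ to $v$ is then $c_\xi\theta_{\mathsf m}S_{uv}O$. Let $O_l$ be the product of the spatial matrices that follow temporal layer $l$ and precede any later temporal layer. Then

$$J=\Phi_{uv}\,[z^k]\ O_nW^{(n)}(z)\cdots O_1W^{(1)}(z).\tag{3}$$

### A.1 Sensitivity bounds for arbitrary filters

Write $\|x\|_\lambda^2=\sum_a\lambda_a\|x_a\|^2$.

**Lemma A.1.** *Consider layers $q=1,\dots,Q$. Let $D_q^{uv}$ be the Jacobian of the output sequence of layer $q$ at $v$ with respect to its input sequence at $u$. If $\|D_q^{uv}x\|_{\lambda^{(q)}}\le(\mathcal B_q)_{uv}\|x\|_{\lambda^{(q-1)}}$ for all $q,u,v,x$, with each $\mathcal B_q$ nonnegative, then*

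$$\big(\lambda_j^{(Q)}\big)^{1/2}\|J\|\le(\mathcal B_1\cdots\mathcal B_Q)_{uv}\big(\lambda_i^{(0)}\big)^{1/2}.$$

*Proof.* By the chain rule, the sequence-to-sequence Jacobian is the sum of $D_Q^{v_{Q-1}v_Q}\cdots D_1^{v_0v_1}$ over all node sequences with $v_0=u$ and $v_Q=v$. Apply it to a sequence supported at $i$. Bound each product by the hypothesis, sum, and keep only coordinate $j$ of the output. ∎

**Proof of Theorem 3.1.**

*(a) The bound $\|J\|\le\Phi_{uv}\Gamma_{ij}$.* Take weights feasible in (1). For temporal layer $l$, the blocks $D^{uv}$ vanish when $u\ne v$. The block $D^{vv}$ is $M_l$ followed by a diagonal matrix of norm at most $c_\sigma$. This layer therefore satisfies the hypothesis of Lemma A.1 with $\mathcal B=c_\sigma I$.

For a spatial layer, $D^{uv}$ is block diagonal in time. Differentiating the layer shows that each block has norm at most $c_\xi\theta_{\mathsf m}S_{uv}$. The hypothesis holds with unchanged weights and $\mathcal B=c_\xi\theta_{\mathsf m}S$. Apply the lemma and take the infimum.

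*(b) The closed forms.* Program (1) is strictly feasible, as one sees by choosing $\lambda^{(n)},\dots,\lambda^{(0)}$ successively large. Its value is finite, so strong duality holds and the dual is attained. Write the multiplier of constraint $l$ as $X^{(l)}X^{(l)\top}$, where $X^{(l)}$ has block rows $X_a^{(l)}\in\mathbb R^{d\times Td}$. The Lagrangian is

$$\lambda_i^{(0)}+\sum_{l,a}\Big(\lambda_a^{(l)}\|(M_lX^{(l)})_a\|_F^2-\lambda_a^{(l-1)}\|X_a^{(l)}\|_F^2\Big).$$

Minimizing over $\lambda\ge0$ with $\lambda_j^{(n)}\ge1$ gives

$$\Gamma_{ij}=\max\Big\{\|(M_nX^{(n)})_j\|_F:\ \|X_a^{(1)}\|_F\le\mathbf 1_{a=i},\ \ \|X_a^{(l+1)}\|_F\le\|(M_lX^{(l)})_a\|_F\ \text{ for all }a\text{ and }l<n\Big\}.\tag{4}$$

The first two bounds follow by iterating

$$\|(M_lX)_a\|_F\le\mathsf w\sum_p\|X_{a+p}\|_F,\qquad\|(M_lX)_a\|_F^2\le\rho_l^2\sum_p\|X_{a+p}\|_F^2.$$

For the third, let $\lambda_a=r^{-2(a-j)}$. Rescaling $x_a$ by $\sqrt{\lambda_a}$ turns $M_l$ into a finite section of the convolution with taps $r^pW_p^{(l)}$. By Parseval's identity, $\|M_lx\|_\lambda\le\beta_l(r)\|x\|_\lambda$. Thus $\lambda^{(l)}=\lambda\prod_{l'>l}\beta_{l'}(r)^2$ is feasible in (1).

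*(c) Optimality.* Duplication replaces each constraint in (1) by copies of itself, so it preserves $\Gamma_{ij}$. Take a maximizer of (4), and regard each $X_a^{(l)}$ as a feature vector of the duplicated network. For $l<n$, there are matrices $Q_a^{(l)}$ of norm at most one that map $(M_lX^{(l)})_a$ to $X_a^{(l+1)}$. Put $Q_a^{(n)}=I$. We realize these time-dependent matrices as derivatives of a shared message function. Fix $0<\eta<1$.

We need an interpolation fact. Let $z_\alpha$ be finitely many distinct points, and let $\|Q_\alpha\|\le1-\eta$. Choose a smooth nonincreasing cutoff $\chi\ge0$ that equals one near zero, satisfies $|x\chi'(x)|\le1$, and has support so small that the terms of

$$\zeta(z)=\sum_\alpha\chi(\|z-z_\alpha\|)\big(Q_\alpha(z-z_\alpha)+y_\alpha\big)$$

have disjoint supports. A slowly varying function of $\log x$ provides such a cutoff. The Jacobian of $z\mapsto\chi(\|z\|)z$ is symmetric with eigenvalues in $[-1,1]$. Hence $\|D\zeta\|\le1$ whenever the $y_\alpha$ are small enough. Moreover, $\zeta(z_\alpha)=y_\alpha$ and $D\zeta(z_\alpha)=Q_\alpha$.

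Let $b_v=\theta_{\mathsf m}(c_1+c_2)\sum_u\tilde a_{uv}>0$. We arrange inductively that temporal layer $l$ receives $h_a^v=\xi(\varepsilon_lb_vy_a^{(l)})$, where $y^{(l)}$ is arbitrary and $\varepsilon_l>0$ is as small as we wish. For $l=1$ this is a choice of input. The output of the layer is

$$z_a^v=\varepsilon_lc_\sigma c_\xi b_v(M_ly^{(l)})_a+o(\varepsilon_l).$$

For $a<a'$, the linear map $y\mapsto b_v(M_ly)_a-b_{v'}(M_ly)_{a'}$ is nonzero, since it depends on $y_a$ through $b_vW_0^{(l)}$. Choose $y^{(l)}$ outside the kernels of these finitely many maps. For small $\varepsilon_l$, we then have $z_a^v\ne z_{a'}^{v'}$ whenever $a\ne a'$. The activation derivatives involved are also within $\eta$ of $c_\xi$ and $c_\sigma$.

Interpolation gives $\zeta_l$ with $D\zeta_l(z_a^v)=(1-\eta)Q_a^{(l)}$ and $\zeta_l(z_a^v)=\varepsilon_{l+1}y_a^{(l+1)}$, where we take $y^{(n+1)}=0$. The spatial layer with $\Theta_M=\theta_{\mathsf m}I$ and $\phi(h,h')=c_1\zeta_l(h)+c_2\zeta_l(h')$ is admissible and continues the induction.

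As $\eta\to0$, the temporal Jacobians tend to $c_\sigma M_l$, and the spatial blocks tend to $c_\xi\theta_{\mathsf m}S_{uv}\operatorname{diag}_a(Q_a^{(l)})$. Hence $JX_i^{(1)}\to\Phi_{uv}(M_nX^{(n)})_j$. The limit has norm $\Phi_{uv}\Gamma_{ij}$, and $\|X^{(1)}_i\|_F\le1$. Part (a) gives the reverse inequality. ∎

**Proof of Proposition 3.2.** Use $\lambda_a=r^{-2a}$ in every layer. The shift $(y_a)\mapsto(y_{a+1})$ has norm at most $r$ for $\|\cdot\|_\lambda$. If $y=D^{uv}x$, differentiation and Parseval's identity give

$$\|y\|_\lambda\le c_\sigma r\|U\|\,\|y\|_\lambda+c_\sigma\max_{|z|=r}\Big\|\sum_pz^p(A_p)_{uv}W_p\Big\|\,\|x\|_\lambda.$$

Rearrange and apply Lemma A.1. ∎

### A.2 Sensitivity bounds at a fixed input

**Proof of Theorem 4.1.** Let $q=\lceil d/(n+1)\rceil$, and let $g\sim\mathcal N(0,I_d)$ be independent of the filters. By the arithmetic–geometric mean inequality,

$$b:=(\mathbb E\|g\|^{2q})^{1/q}=\big(d(d+2)\cdots(d+2q-2)\big)^{1/q}\le d+q-1.$$

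Propagate the tangent vector $g$ from position $(u,i)$. Let $x_a^v$ be the tangent vectors at some stage, and put $A_{v,a}=(\mathbb E\|x_a^v\|^{2q})^{1/(2q)}$. Primes denote the same quantities one layer later.

The tangent vectors entering a temporal layer are independent of its filters. Conditionally on them, $\sum_pW_px_{a+p}^v$ is a centered Gaussian vector with covariance $\frac{s^2}d\sum_p\|x_{a+p}^v\|^2I$. The activation multiplies its norm by at most $c_\sigma$. Minkowski's inequality, in $L^q$ for temporal layers and in $L^{2q}$ for spatial layers, gives respectively

$$(A'_{v,a})^2\le c_\sigma^2s^2\frac bd\sum_pA_{v,a+p}^2,\qquad A'_{v,a}\le c_\xi\theta_{\mathsf m}\sum_{v'}S_{v'v}A_{v',a}.$$

Both recursions preserve bounds that are a function of the node times a function of time. By induction,

$$(\mathbb E\|Jg\|^{2q})^{1/q}\le b\,(b/d)^n\,\Phi_{uv}^2s^{2n}N_n(k).$$

Projecting $g$ on a top right singular vector of $J$ gives

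$$\mathbb E_g\|Jg\|^{2q}\ge(2q-1)!!\,\|J\|^{2q}\ge(q/e)^q\|J\|^{2q}.$$

Since $d/q\le n+1$ and $(b/d)^{n+1}\le e$, we obtain

$$(\mathbb E\|J\|^{2q})^{1/q}\le e^2(n+1)\,\Phi_{uv}^2s^{2n}N_n(k).$$

Jensen's and Markov's inequalities give the two upper bounds.

In a TTS model, $J$ is the Jacobian of the temporal stack at $u$ followed by a spatial Jacobian. The latter has norm at most $(c_\xi\theta_{\mathsf m})^m(S^m)_{uv}$ for all admissible spatial layers. Applying the bounds to the temporal stack alone proves the uniform statement.

For the converse, use (3) with $O_l=I$. For a unit vector $x$, the vectors $W_{p_n}^{(n)}\cdots W_{p_1}^{(1)}x$ for distinct paths are orthogonal in $L^2$, and each has mean square $s^{2n}$. Thus $\mathbb E\|Jx\|^2=\Phi_{uv}^2s^{2n}N_n(k)$. ∎

### A.3 Sharp worst-case sensitivity

We show that the worst-case sensitivity has order $\Phi_{uv}(2s)^n\sqrt{E_n(k)}$, where

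$$Z(r)=\sum_{p=0}^{P-1}r^{2p},\qquad E_n(k)=\inf_{r>0}r^{-2k}Z(r)^n.$$

We use the following standard facts [23]. If $X$ is a $D\times D'$ standard Gaussian matrix with $D\ge D'$, each of the events

$$s_{\max}(X)>\sqrt D+\sqrt{D'}+t,\qquad s_{\min}(X)<\sqrt D-\sqrt{D'}-t\tag{5}$$

has probability at most $e^{-t^2/2}$. For $D=D'=d$, we have $\mathbb E\|X\|\le2\sqrt d$, so Gaussian concentration gives $\mathbb Ee^{t\|X\|}\le e^{2t\sqrt d+t^2/2}$ for $t\ge0$.

#### A.3.1 Counting paths

Both $N_n$ and $E_n$ are invariant under $k\mapsto n(P-1)-k$, and both equal one at $k=0$. For $0<k\le n(P-1)/2$, the infimum defining $E_n(k)$ is attained at some $r\in(0,1]$. The distribution $\mu_p=r^{2p}/Z$, with $Z=Z(r)$, then has mean $\kappa=k/n$. From $\kappa Z=\sum_ppr^{2p}$ and $1\le Z\le P$, we get

$$r^2\ge\kappa/P^2,\qquad Z\le1+P\kappa.\tag{6}$$

**Lemma A.2.** $E_n(k)\asymp\sqrt{1+k_*}\,N_n(k)$.

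*Proof.* We may assume $0<k\le n(P-1)/2$. Let $\pi$ be the law of a sum of $n$ independent samples from $\mu$. It has mean $k$ and variance at most $Pk$, and $\pi(k)=N_n(k)/E_n(k)$.

Convolution preserves log-concavity, so $\log\pi$ has a concave piecewise linear extension. Jensen's inequality gives $\log\pi(k)\ge-H(\pi)$, where $H$ is the entropy. Adding an independent uniform variable on $[0,1]$ and using the Gaussian maximum-entropy bound gives $H(\pi)\le\frac12\log(C(1+k))$. Hence $\pi(k)\ge c/\sqrt{1+k}$.

In the other direction, $|\hat\mu(\theta)|^2\le1-2\mu_0\mu_1(1-\cos\theta)$, and $\mu_0\mu_1\ge\kappa/P^4$ by (6). Thus $|\hat\pi(\theta)|\le e^{-ck(1-\cos\theta)}$. Fourier inversion gives $\pi(k)\le C/\sqrt{1+k}$. ∎

#### A.3.2 The upper bound

**Lemma A.3.** *Under the width condition of Theorem 5.1, there is a number $\bar{\mathsf w}$ with $\bar{\mathsf w}^n\le2(2s)^n$ such that the following holds with probability at least $1-\delta/2$. We have $\mathsf w\le\bar{\mathsf w}$. Moreover, $\beta_l(r)\le\bar{\mathsf w}\sqrt{Z(r)}$ for every layer $l$ and for the minimizer $r$ of every lag $0<k<\min\{T,n(P-1)\}$.*

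*Proof.* Fix $z$ with $|z|=r$, and let $Y=\sqrt d\,W^{(l)}(z)/(s\sqrt{Z(r)})$. Its entries $y$ are independent and symmetric, have Gaussian real and imaginary parts, and satisfy $\mathbb E|y|^2=1$. Minkowski's inequality gives $\mathbb E|y|^{2q}\le(2q-1)!!$. Hence $|\mathbb E\,y^a\bar y^b|\le\mathbb E\,x^{a+b}$ for a standard real Gaussian $x$.

Expanding the trace and comparing with a standard real Gaussian matrix $X$ gives

$$\mathbb E\|Y\|^{2q}\le\mathbb E\operatorname{tr}(YY^*)^q\le\mathbb E\operatorname{tr}(XX^\top)^q\le d\,\mathbb E\|X\|^{2q}.$$

Therefore $\mathbb E\cosh(t\|Y\|)\le de^{2t\sqrt d+t^2/2}$, and so

$$\Pr(\|Y\|>2\sqrt d+t)\le2de^{-t^2/2}.$$

The same estimate holds for each normalized tap. Apply it to all taps and to $8Pd$ equally spaced points on each relevant circle. There are at most $8nTPd$ matrices, so $t^2=2\log(32nTPd^2/\delta)$ gives total failure probability at most $\delta/2$.

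By Bernstein's polynomial inequality, the angular derivative of $W^{(l)}$ on a circle has norm at most $(P-1)\beta_l(r)$. The maximum over the circle is therefore at most $1+1/d$ times the maximum over the chosen points. Take

$$\bar{\mathsf w}=2s\Big(1+\frac1d\Big)\Big(1+\frac t{2\sqrt d}\Big).$$

The width condition, with $C$ large enough, gives $\bar{\mathsf w}^n\le2(2s)^n$. ∎

#### A.3.3 An extremal problem on paths

For $1\le l\le n$ and $x\in\mathbb Z$, choose unit vectors $f_x^{(l)},g_x^{(l)}\in\mathbb R^P$. With $x_l=p_1+\dots+p_l$, define

$$V_n(k)=\max_{f,g}\ \Big|\sum_{p_1+\dots+p_n=k}\ \prod_{l=1}^n\frac{f^{(l)}_{x_{l-1}}(p_l)+g^{(l)}_{x_l}(p_l)}2\Big|.\tag{7}$$

Section A.3.4 shows that Gaussian filters can simulate any such choice. Constant vectors $f=g=\sqrt\mu$ lose a factor of order $\sqrt{1+k_*}$ against $\sqrt{E_n(k)}$, because the signal diffuses. We avoid this loss by confining the signal to a packet that slowly widens and then narrows.

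**Lemma A.4.** $V_n(k)\ge c\sqrt{E_n(k)}$.

*Proof.* The quantity $V_n$ is also invariant under $k\mapsto n(P-1)-k$, and $V_n(0)=1$. So assume $0<k\le n(P-1)/2$, and take $r,Z,\mu,\kappa$ as in A.3.1. Put $U_{n'}(k')=V_{n'}(k')\,r^{k'}Z^{-n'/2}$. We must show $U_n(k)\ge c$.

The vectors in (7) can be taken nonnegative. Translating and concatenating two choices therefore gives

$$U_{n_1+n_2}(k_1+k_2)\ge U_{n_1}(k_1)\,U_{n_2}(k_2).\tag{8}$$

Steps 1–3 prove that there is $D=D(P)$ with the following property:

$$\text{for every }n_1\ge1,\text{ some integer }k_1\text{ satisfies }|k_1-n_1\kappa|\le D\text{ and }U_{n_1}(k_1)\ge c.\tag{9}$$

*Step 1: transfer operators.* Recenter the positions at level $l$ so that they lie in $\mathbb Z-l\kappa$. For $p\sim\mu$, let $\omega=p-\kappa$ and $\nu=\mathbb E\omega^2\in(0,P^2]$. Define

$$(K_l\psi)(y)=\sum_p\sqrt{\mu_p}\ \frac{f^{(l)}_{y-\omega}(p)+g_y^{(l)}(p)}2\ \psi(y-\omega).$$

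By Cauchy–Schwarz, the $f$-part and the $g$-part each have $\ell^2$ operator norm at most $1/2$. Hence $\|K_l\|\le1$. Along any path with $\sum_lp_l=k_1$, we have $\prod_l\sqrt{\mu_{p_l}}=r^{k_1}Z^{-n_1/2}$. So the entry of $K_{n_1}\cdots K_1$ from $x$ to $y$ has absolute value at most $U_{n_1}(n_1\kappa+y-x)$.

For a large constant $\tau_0=\tau_0(P)$, put

$$\tau_l=\tau_0+\nu\min\{l,n_1-l\},\qquad\alpha_l=\tau_l^{-4/5},\qquad\psi_l(x)=\alpha_l^{1/4}e^{-\alpha_lx^2/2}.$$

At step $l$, write $\alpha=\alpha_{l-1}$, $\Delta=\alpha_l-\alpha$ and $\gamma=\alpha+\Delta/(2\nu\alpha)$. Then $|\Delta|\le C\nu\alpha^{9/4}$ and $|\gamma-\alpha|\le C\alpha^{5/4}$. Choose

$$f_x^{(l)}(p)=\sqrt{\mu_p}\,\frac{1-\gamma x\omega}{\sqrt{1+\nu\gamma^2x^2}},\qquad g_y^{(l)}(p)=\sqrt{\mu_p}\,\frac{1+\gamma y\omega}{\sqrt{1+\nu\gamma^2y^2}}.$$

These are unit vectors because $\mathbb E\omega=0$.

*Step 2: one layer.* We claim that

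$$\|K_l\psi_{l-1}-\psi_l\|_{\ell^2}\le C\nu\alpha^{3/2},\tag{10}$$

where $C$ does not depend on $\tau_0$ once $\tau_0$ is large. Write $\psi=\psi_{l-1}$, viewed as a function on $\mathbb R$. Set $Y=1+\sqrt\alpha|y|$ and $\Psi(y)=\alpha^{1/4}e^{-\alpha y^2/4}$. Then $\|\Psi\|_{\ell^2}\le C$, and the derivatives of $\psi$ satisfy

$$Y^4|\psi^{(q)}(y')|\le C\alpha^{q/2}\Psi(y)\qquad(0\le q\le3,\ |y'-y|\le P).\tag{11}$$

For all $b\ge0$, we have $|(1+b)^{-1/2}-1|\le b/2$ and $|(1+b)^{-1/2}-1+b/2|\le b^2$. With $x=y-\omega$, these give

$$\frac{f_x(p)+g_y(p)}{2\sqrt{\mu_p}}=1+\frac{\gamma\omega^2}2-\frac{\nu\gamma^2(x^2+y^2)}4+O\big(\nu|\gamma|^3(|x|^3+|y|^3)+\nu^2\gamma^4(x^4+y^4)\big).$$

Since $|\gamma|\le C\alpha$, $|x|+|y|\le CY\alpha^{-1/2}$ and $|x^2-y^2|\le CY\alpha^{-1/2}$, the right side equals

$$1+\tfrac12\gamma\omega^2-\tfrac12\nu\gamma^2y^2+O(\nu\alpha^{3/2}Y^4).$$

Multiply by $\psi(y-\omega)$ and average over $p\sim\mu$. Expand $\psi$ around $y$, using (11), $\mathbb E\omega=0$, $\mathbb E|\omega|^3\le P\nu$ and $\psi''=(\alpha^2y^2-\alpha)\psi$. This gives

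$$K_l\psi=\psi+\frac\nu2\big[(\alpha^2-\gamma^2)y^2+\gamma-\alpha\big]\psi+O(\nu\alpha^{3/2}\Psi).$$

By the choice of $\gamma$,

$$\frac\nu2(\gamma-\alpha)=\frac\Delta{4\alpha},\qquad\frac\nu2(\alpha^2-\gamma^2)=-\frac\Delta2+O(\nu\alpha^{5/2}).$$

Since $\partial_\alpha\psi=\big(\frac1{4\alpha}-\frac{y^2}2\big)\psi$, we obtain

$$K_l\psi=\psi+\Delta\,\partial_\alpha\psi+O(\nu\alpha^{3/2}\Psi).$$

For large $\tau_0$ we have $|\Delta|\le\alpha/10$. Taylor's formula in $\alpha$ then gives $\psi_l=\psi+\Delta\,\partial_\alpha\psi+O(\Delta^2\alpha^{-2}\Psi)$. As $\Delta^2\alpha^{-2}\le C\nu\alpha^{5/2}$, this proves (10).

*Step 3: summing the errors.* The operators $K_l$ are contractions, so

$$\|K_{n_1}\cdots K_1\psi_0-\psi_{n_1}\|\le C\sum_{l\ge0}\nu(\tau_0+\nu l)^{-6/5}\le C\tau_0^{-1/5}.$$

Comparing the sum with an integral gives $\big|\|\psi_l\|^2-\sqrt\pi\big|\le\sqrt{\alpha_l}$. Fix $\tau_0$ so large that $1\le\|\psi_l\|^2\le2$ and

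$$\langle K_{n_1}\cdots K_1\psi_0,\psi_{n_1}\rangle\ge1/2.$$

Now $\alpha_0=\alpha_{n_1}$ depends only on $P$. For some $D=D(P)$, restricting $\psi_0$ and $\psi_{n_1}$ to $[-D/2,D/2]$ therefore leaves the inner product at least $1/4$. Each restricted vector has at most $D+1$ entries, all at most one. Hence some entry of $K_{n_1}\cdots K_1$ between points of this interval is at least $1/(4(D+1)^2)$. This proves (9).

*Step 4: reaching the exact lag.* Let $n_2=\min\{n,\lceil D/\kappa\rceil\}$ and $n_1=n-n_2$. Take $k_1$ from (9). If $n_1=0$, take $k_1=0$ and $U_0(0)=1$ instead. In both cases $k_2=k-k_1$ satisfies

$$0\le k_2\le2n_2\kappa\le\min\{n_2(P-1),\ 2(D+P)\}.$$

We have $N_{n_2}(k_2)\ge(n_2/k_2)^{k_2}$, with the right side read as one if $k_2=0$. Indeed, the count is at least $\binom{n_2}{k_2}$ if $k_2\le n_2$, and at least one otherwise. Choosing $f=g=\sqrt\mu$ and using (6),

$$U_{n_2}(k_2)\ge N_{n_2}(k_2)\,r^{2k_2}Z^{-n_2}\ge(2P^2)^{-k_2}e^{-P(D+P)}\ge c.$$

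Inequality (8) completes the proof. ∎

#### A.3.4 Simulation by Gaussian filters

For $x\in\mathbb Z/T\mathbb Z$, let $f_x,g_x\in\mathbb R^P$ be unit vectors. Define $T\times T$ matrices by $(F_p)_{x+p,x}=f_x(p)$ and $(G_p)_{x+p,x}=g_{x+p}(p)$, with all other entries zero. The matrices

$$G=[G_0\ \cdots\ G_{P-1}],\qquad F=[F_0^\top\ \cdots\ F_{P-1}^\top]$$

have orthonormal rows, since their rows are unit vectors with disjoint supports.

**Lemma A.5.** *Let $W_0,\dots,W_{P-1}$ have independent $\mathcal N(0,1/d)$ entries, and let $0<\varepsilon,\delta<1$. If $d\ge C\varepsilon^{-2}(T+\log\frac1{\varepsilon\delta})$, then with probability at least $1-\delta$ there are $X,Y\in\mathbb R^{d\times T}$ with orthonormal columns such that*

$$\|Y^\top W_pX-F_p-G_p\|\le\varepsilon\quad\text{for all }p.$$

*Proof.* Let $Q=\lceil4/\varepsilon\rceil$. Start with deterministic $X_1,Y_1\in\mathbb R^{d\times T}$ having orthonormal columns. At step $q\le Q$, define two subspaces:

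- $\mathcal Y_q$ is spanned by the columns of $Y_{q'}$ for $q'\le q$ and of all $W_pX_{q'}$ for $q'<q$.
- $\mathcal X_q$ is spanned by the columns of $X_{q'}$ for $q'\le q$ and of all $W_p^\top Y_{q'}$ for $q'<q$.

Both have dimension at most $2PTQ$. With $\Pi$ denoting orthogonal projection, set

$$H_q=\Pi_{\mathcal Y_q^\perp}[W_0X_q\ \cdots\ W_{P-1}X_q],\qquad Y_{q+1}=H_q(H_q^\top H_q)^{-1/2}G^\top,$$

$$\tilde H_q=\Pi_{\mathcal X_q^\perp}[W_0^\top Y_q\ \cdots\ W_{P-1}^\top Y_q],\qquad X_{q+1}=\tilde H_q(\tilde H_q^\top\tilde H_q)^{-1/2}F^\top.$$

The columns of all the $X_q$ are jointly orthonormal, as are those of all the $Y_q$. By the definition of the subspaces, $Y_{q'}^\top W_pX_q=0$ when $|q-q'|\ge2$.

Condition on all $W_pX_{q'}$ and $W_p^\top Y_{q'}$ with $q'<q$. This determines $X_q,Y_q,\mathcal X_q,\mathcal Y_q$. Consider the compressions of the $W_p$ to the orthogonal complements of the earlier $X_{q'}$ on the right and the earlier $Y_{q'}$ on the left. They still have independent $\mathcal N(0,1/d)$ entries. This follows by induction from rotational invariance, since each step reveals $T$ rows and $T$ columns of these compressions in bases determined by the past.

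Conditionally, $H_q$ and $\tilde H_q$ are thus Gaussian matrices with $PT$ columns in spaces of dimension at least $d-2PTQ$. In particular, the inverses above exist almost surely. Each $Y_q^\top W_pX_q$ is a $T\times T$ Gaussian matrix. Put

$$\varepsilon'=\frac{2PTQ}d+\frac{2\sqrt{PT}+t}{\sqrt d}.$$

By (5), outside an event of probability at most $Q(P+4)e^{-t^2/2}$, all singular values of all $H_q,\tilde H_q$ are within $\varepsilon'$ of one, and $\|Y_q^\top W_pX_q\|\le\varepsilon'$ for all $p,q$.

The identity $Y_{q+1}^\top[W_0X_q\ \cdots\ W_{P-1}X_q]=G(H_q^\top H_q)^{1/2}$ and its counterpart for $\tilde H_q$ then give

$$\|Y_{q+1}^\top W_pX_q-G_p\|\le\varepsilon',\qquad\|Y_q^\top W_pX_{q+1}-F_p\|\le\varepsilon'.$$

Take $X=Q^{-1/2}\sum_{q\le Q}X_q$ and $Y=Q^{-1/2}\sum_{q\le Q}Y_q$. Then $Y^\top W_pX$ is within $3\varepsilon'$ of $(1-1/Q)(F_p+G_p)$, and hence within $3\varepsilon'+2/Q$ of $F_p+G_p$. With $t^2=2\log(Q(P+4)/\delta)$, the width condition makes this at most $\varepsilon$. ∎

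#### A.3.5 Proof of Theorem 5.1

*Upper bound.* On the event of Lemma A.3, Theorem 3.1(b) gives

$$\Gamma_{ij}\le\bar{\mathsf w}^n\sqrt{E_n(k)}\le2(2s)^n\sqrt{E_n(k)}.\tag{12}$$

Here we use the third closed form for interior lags, and the first for the two extreme lags, where $N_n=E_n=1$.

*Lower bound.* Fix a lag $k<T$ and vectors attaining (7). Only the positions $0,\dots,k$ occur in that sum, so we may index the vectors by $\mathbb Z/T\mathbb Z$. Apply Lemma A.5 to $W^{(l)}_p/s$ in every layer, with $\varepsilon=\varepsilon_0/n$ and failure probability $\delta/(2nT)$. The constant $\varepsilon_0=\varepsilon_0(P)$ is chosen below. The width condition allows this. With probability at least $1-\delta/2$, we obtain matrices $X^{(l)},Y^{(l)}$ for all layers and all lags.

Let $B_l(z)=\sum_pz^p(F_p^{(l)}+G_p^{(l)})$ and $\hat B_l(z)=s^{-1}Y^{(l)\top}W^{(l)}(z)X^{(l)}$. Since $F$ and $G$ have norm one, on $|z|=r$ we have

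$$\|B_l(z)\|\le2\sqrt{Z(r)},\qquad\|\hat B_l(z)-B_l(z)\|\le\varepsilon\sqrt{PZ(r)}.$$

Cauchy's coefficient estimate, optimized over $r$, gives

$$\big\|[z^k](\hat B_n\cdots\hat B_1-B_n\cdots B_1)\big\|\le2^n\big((1+\varepsilon\sqrt P/2)^n-1\big)\sqrt{E_n(k)}.$$

No path of total length $k<T$ starting at $0$ wraps around. The $(k,0)$ entry of $[z^k]B_n\cdots B_1$ therefore has absolute value $2^nV_n(k)$. By Lemma A.4, a small enough $\varepsilon_0$ ensures

$$\big\|[z^k]\hat B_n\cdots\hat B_1\big\|\ge c\,2^n\sqrt{E_n(k)}.$$

After temporal layer $l<n$, use one linear spatial layer with matrix $O_l=X^{(l+1)}Y^{(l)\top}$. Use the matrix $I$ in all other spatial layers. By (3),

$$Y^{(n)\top}JX^{(1)}=\Phi_{uv}\,s^n\,[z^k]\hat B_n\cdots\hat B_1.$$

Consequently, on every graph,

$$\|J\|\ge c\,\Phi_{uv}(2s)^n\sqrt{E_n(k)}.\tag{13}$$

*Conclusion.* Both events depend only on the filters, and they hold together with probability at least $1-\delta$. Comparing (13) at $k=0$ with Theorem 2.1, for any network of this form with $\Phi_{uv}>0$, gives $\mathsf w^n\ge c(2s)^n$. Since $\mathsf w\le\bar{\mathsf w}$, it follows that

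$$\mathsf w^n\asymp\bar{\mathsf w}^n\asymp(2s)^n.$$

Part (a) now follows from Theorem 3.1(a), (12) and Lemma A.2. Part (b) follows from (13) and Lemma A.2.

For (c), the perturbation increases each tap norm by at most $\eta$. By Cauchy–Schwarz, it increases $\beta_l(r)$ by at most $\eta\sqrt{Z(r)}$. The first inequality in (12) therefore holds with $\bar{\mathsf w}+\eta$ in place of $\bar{\mathsf w}$. Finally,

$$(\bar{\mathsf w}+\eta)^n\le(\bar{\mathsf w}/\mathsf w)^n(\mathsf w+\eta)^n\le C(\mathsf w+\eta)^n.\qquad∎$$
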